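# Multistage Gaussian Mechanisms for Prescribed Privacy Ellipsoids in Nonlinear Data Releasing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system, one release of correlated Gaussian noise hides the initial state in any prescribed ellipsoid. We ask whether Gaussian noise remains competitive when the system is nonlinear and arbitrary mechanisms are allowed. The initial state lies in a compact convex subset of $\mathbb R^n$, the input is public and fixed over a finite horizon, and distortion is the worst-case mean squared output error. Take any mechanism that protects the ellipsoid, in relative entropy, as well as Gaussian perturbation of the initial state does. We prove that $O(\log n)$ adaptive Gaussian releases match its distortion within a factor $(1+\epsilon)^2$, while protecting the same ellipsoid shrunk by a factor $O(\epsilon^{-1}\log n)$. This factor depends on neither the dynamics nor the horizon. With a fixed number $r$ of releases, the worst-case loss in the covariance of the ellipsoid is $n^{1/(r+1)}$ up to a logarithmic factor. The results establish existence, and no efficient design algorithm is claimed.

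## 1. Introduction

Buildings, vehicles and process plants send measurements to outside parties, who can use a model of the plant to reconstruct its state. Some state components are more sensitive than others. A designer therefore wants to prescribe the shape of the remaining uncertainty and to obtain it with little distortion of the data.

Hosseinalizadeh and Monshizadeh (2023) showed that, for an observable linear system, correlated Gaussian output noise can give an unbiased adversary any prescribed confusion ellipsoid. Their design optimizes within Gaussian noise, and it relies on all output trajectories lying in one affine subspace. For a nonlinear system it is not clear where the noise should be added, or whether some entirely different mechanism would do much better.

*Related studies.* Gaussian mechanisms for dynamical systems are developed by Le Ny and Pappas (2014) and Kawano and Cao (2020), and designs based on Fisher information by Farokhi and Sandberg (2019). Weng and Nekouei (2026) describe optimal private estimation for general nonlinear systems as largely open.

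For linear queries, correlated Gaussian noise is known to be nearly optimal in several settings (Nikolov, Talwar and Zhang, 2013; Nikolov and Tang, 2023). For one nonlinear task, private selection, Steinke (2025) asked whether adaptive Gaussian releases suffice, and Leeman and Manurangsi (2025) showed that they nearly do. Our class of mechanisms is a vector-valued version of their model.

Boedihardjo, Strohmer and Vershynin (2024) ask for the optimal accuracy when privacy and error are measured in two different metrics. They answer this for pure metric privacy when the metrics coincide on a connected space, or when the error metric is an ultrametric. We treat the relative-entropy counterpart for two Euclidean metrics linked by an arbitrary map.

*Contribution.* Under the assumptions listed in the abstract, we prove three results.

1. A functional $\Gamma$ of the mean output bounds from below the variance of every mechanism that meets the relative-entropy requirement (Theorem 4). For linear systems it is a weighted trace of the observability gramian.
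2. For every system, $r$ Gaussian releases match the distortion of any such mechanism within $(1+\epsilon)^2$, with the prescribed covariance divided by $32\epsilon^{-2}r(r+1)n^{1/(r+1)}$ (Theorem 7).
3. For $r\le\log n$ and some systems, a factor of order $r(n/\log n)^{1/(r+1)}$ is necessary (Theorem 9).

Thus one Gaussian release can lose nearly $\sqrt n$, and $\Theta(\log n/\log\log n)$ releases are necessary and sufficient for a polylogarithmic worst-case loss.

*Notation.* The Euclidean norm is $|\cdot|$, and $\|z\|_v^2=z^\top\Sigma_v^{-1}z$ for the prescribed matrix $\Sigma_v\succ0$. Relative entropy, in nats, is $\mathrm{KL}$, while $\log$ has base 2. The symbols $N,N_0,N_1,\dots$ denote standard Gaussian vectors. A law $Q$ is *$M$-close* to $Q'$ if $\int(dQ/dQ')^2dQ'\le M$. By Cauchy–Schwarz, this implies

$$Q(E)\le\sqrt{M\,Q'(E)}\quad\text{for every event }E.\tag{1}$$

Section 2 states the problem. Section 3 gives the lower bound on variance, and Section 4 designs the mechanism. Section 5 compares with the linear case and constructs a system that needs many releases. Section 6 concludes.

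## 2. Problem formulation

Consider the system

$$x(k+1)=f(x(k),u(k)),\qquad y(k)=f_y(x(k),u(k)),\qquad k=0,\dots,K-1,$$

with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. The private quantity is $x_0=x(0)$.

**Standing Assumption 1.** The adversary knows the system, the input and the mechanism.

**Standing Assumption 2.** The input sequence is fixed in advance. The state $x_0$ is available to the mechanism and lies in a known compact convex set $\mathcal X\subset\mathbb R^n$.

The stacked output is then $h(x_0)$ for a known map $h:\mathcal X\to\mathbb R^{pK}$. We assume nothing about $h$.

### 2.1 Arbitrary mechanisms

A *mechanism* releases a random vector $\tilde Y\in\mathbb R^{pK}$, with law $P_x$ when $x_0=x$. Its *distortion* is

$$\sup_{x\in\mathcal X}\mathbb E_x|\tilde Y-h(x)|^2 .$$

It is *admissible for $\Sigma_v$* if

$$\mathrm{KL}(P_x\|P_{x'})\le\tfrac12\|x-x'\|_v^2\qquad\text{for all }x,x'\in\mathcal X.\tag{2}$$

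The right side is the relative entropy obtained by releasing $x_0+v$ with $v\sim\mathcal N(0,\Sigma_v)$. The mechanisms of Hosseinalizadeh and Monshizadeh (2023) satisfy (2) with equality. Condition (2) is also implied by the corresponding requirement on any Rényi divergence of order above one, with the same right side. We write $D^*(\Sigma_v)$ for the infimum of the distortion over admissible mechanisms.

**Remark 1 (Fisher information alone).** For nonlinear mechanisms, a bound on Fisher information is too weak to replace (2). Take $2^n$ points $z_i$ in the ball of radius $4\pi$, at mutual distance at least $2\pi$. If $|x_0-z_i|<\pi$, announce $i$ with probability $\cos^2(|x_0-z_i|/2)$, and otherwise announce nothing. The Fisher information is at most $I_n$, yet $x_0=z_i$ always reveals all $n$ bits of $i$. In contrast, $z_i+N$ carries at most $8\pi^2$ nats about $i$.

### 2.2 Multistage Gaussian mechanisms

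**Definition 2.** An *$r$-stage Gaussian mechanism* draws a public random variable $\omega$, independent of $x_0$, and computes

$$Z_t=\phi_t(x_0;\omega,Z_1,\dots,Z_{t-1})+N_t,\qquad t=1,\dots,r,$$

with independent noises. For fixed numbers $\rho_t$ and every value of the remaining arguments,

$$|\phi_t(x;\cdot)-\phi_t(x';\cdot)|^2\le\rho_t\|x-x'\|_v^2 .$$

The release $\tilde Y$ is a function of the *transcript* $(\omega,Z_1,\dots,Z_r)$. The *budget* is $\rho=\sum_t\rho_t$.

One stage covers Gaussian perturbation of the initial state, Gaussian output noise with a fixed positive definite covariance, and both together, followed by any filter. The following standard facts show that budget $\rho$ protects the ellipsoid of $\Sigma_v/\rho$, even if the whole transcript is disclosed.

**Lemma 3.**

(i) Suppose that under each of two laws $Q,Q'$, every $Z_t$ is conditionally Gaussian with identity covariance given the past. If the two conditional means always differ by at most $\sqrt{\kappa_t}$, then $Q$ is $e^{\sum\kappa_t}$-close to $Q'$ and $\mathrm{KL}(Q\|Q')\le\frac12\sum\kappa_t$.

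(ii) A Gaussian mechanism with budget $\rho$ is admissible for $\Sigma_v/\rho$. Every unbiased estimator of $x_0$ from its transcript has covariance $\succeq\Sigma_v/\rho$ at interior points of $\mathcal X$.

(iii) At every significance level, no test between two initial states from this transcript is more powerful than the best test from $x_0+v$, $v\sim\mathcal N(0,\Sigma_v/\rho)$.

*Proof.* The likelihood ratio in (i) is a product of conditional Gaussian likelihood ratios. The $t$-th factor has conditional second moment at most $e^{\kappa_t}$ and contributes at most $\kappa_t/2$ to the relative entropy. This proves (i) and admissibility.

For an unbiased $\hat x_0$, part (i) and Cauchy–Schwarz give

$$(w^\top(x'-x))^2\le w^\top\mathrm{Cov}_x(\hat x_0)\,w\,\big(e^{\rho\|x'-x\|_v^2}-1\big).$$

Setting $x'=x+s\Sigma_vw$ and letting $s\to0$ proves (ii).

Part (iii) is the composition theorem of Dong, Roth and Su (2022), applied to the two states. It says that an adaptive composition of $\mu_t$-Gaussian differentially private mechanisms is $(\sum\mu_t^2)^{1/2}$-Gaussian differentially private. ∎

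**Problem 1.** Given $n$ and $r$, how large must $\rho$ be so that, for every system, some $r$-stage Gaussian mechanism with budget $\rho$ has distortion close to $D^*(\Sigma_v)$?

## 3. Distortion of an arbitrary mechanism

For $m:\mathcal X\to\mathbb R^{pK}$, define

$$\Gamma(m)=\sup_{x,\theta,S}\ \frac1{\theta^2}\,\mathbb E\max_{x'\in S}\Big[2\theta\langle N,m(x')-m(x)\rangle-\|x'-x\|_v^2-\theta^2|m(x')-m(x)|^2\Big].\tag{3}$$

The supremum is over $x\in\mathcal X$, $\theta>0$ and finite nonempty $S\subset\mathcal X$. It measures how well white noise can be fitted by a penalized change of the initial state. Note that $\Gamma(m)\ge0$ and $\Gamma(sm)=s^2\Gamma(m)$ for $s>0$.

The functional is a variant of the offset complexity of Liang, Rakhlin and Sridharan (2015). The next proof uses a change of measure in the manner of Russo and Zou (2016).

**Theorem 4.** If a mechanism admissible for $\Sigma_v$ has mean $m(x)=\mathbb E_x\tilde Y$ and satisfies $\operatorname{tr}\mathrm{Cov}_x(\tilde Y)\le V$ for all $x$, then $\Gamma(m)\le V$.

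*Proof.* Fix $x,\theta,S$, and let $X'=X'(N)$ attain the maximum in (3). Given $N$, draw $Y\sim P_{X'}$. Let $Q$ be the law of $(N,Y)$, and let $Q_0=\mathcal N(0,I)\otimes P_x$. By (2),

$$\mathrm{KL}(Q\|Q_0)=\mathbb E\,\mathrm{KL}(P_{X'}\|P_x)\le\tfrac12\mathbb E\|X'-x\|_v^2 .$$

The function $\psi=\theta\langle N,Y-m(x)\rangle-\frac{\theta^2}{2}|Y-m(x)|^2$ satisfies $\mathbb E_{Q_0}e^\psi=1$. The Donsker–Varadhan inequality,

$$\mathbb E_Q\psi\le\mathrm{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^\psi,$$

therefore gives $2\mathbb E_Q\psi\le\mathbb E\|X'-x\|_v^2$. On the other hand, averaging over $Y$ given $N$ yields

$$2\mathbb E_Q\psi\ge\mathbb E\big[2\theta\langle N,m(X')-m(x)\rangle-\theta^2|m(X')-m(x)|^2\big]-\theta^2V .$$

Together these bound the expectation in (3) by $\theta^2V$. ∎

We need two consequences of definition (3).

**Lemma 5.** Let $\Sigma_v=I$ and $\Gamma(m)<\infty$.

(i) The map $m$ is $2\sqrt{\Gamma(m)}$-Lipschitz.

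(ii) Let $X,X'$ be random points of a finite subset of $\mathcal X$, and put $\delta m=m(X')-m(X)$. If $N$ is independent of $X$, though not necessarily of $X'$, then for all $\theta>0$,

$$2\theta\,\mathbb E\langle N,\delta m\rangle\le\mathbb E|X'-X|^2+\theta^2\big(\Gamma(m)+\mathbb E|\delta m|^2\big).$$

*Proof.* For (ii), condition on $X$ and bound the bracket in (3), evaluated at $X'$, by its maximum.

For (i), let $\ell=|x'-x|$ and $d=|m(x')-m(x)|>0$. Taking $S=\{x,x'\}$ and $\theta=\ell^2/d$ gives

$$\Gamma(m)\ge\frac{d^2}{\ell^2}\,\mathbb E(2\xi-1-\ell^2)_+,\qquad\xi\sim\mathcal N(0,1).$$

Since $\mathbb E(2\xi-1)_+>0.39$, we get $d\le2\sqrt{\Gamma(m)}\,\ell$ whenever $\ell$ is below an absolute constant. Subdividing segments in the convex set $\mathcal X$ removes this restriction. ∎

## 4. Near-optimal Gaussian mechanism design

The design alternates two operations. It releases the current approximation of $m$ with white noise, and then refits $m$ under the posterior law by a map with a smaller Lipschitz constant. We show that each refit adds little error. In the end the approximation varies so slowly that it can be evaluated at a perturbed initial state.

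The refit is described by the next lemma. The idea of reading the multipliers of Lipschitz constraints as a reversible Markov chain, and of using its resolvent, is due to Ball (1992). We write $\langle F,G\rangle_\nu=\sum_x\nu(x)\langle F(x),G(x)\rangle$ and $\iota(x)=x$.

**Lemma 6.** Let $\nu$ be a probability law with full support on a finite set $S\subset\mathbb R^n$, let $m:S\to\mathbb R^{pK}$, and let $L>0$. There is a stochastic matrix $T$ on $S$, self-adjoint and positive semidefinite in $L^2(\nu)$, such that $g=Tm$ is $L$-Lipschitz and

$$L^2\langle\iota,(I-T)\iota\rangle_\nu\le\langle g,m-g\rangle_\nu .\tag{4}$$

*Proof.* Let $g$ minimize $\langle m-g,m-g\rangle_\nu$ subject to $|g(x)-g(x')|^2\le L^2|x-x'|^2$ for all distinct $x,x'$. The problem is convex, and constant maps are strictly feasible. Hence there are symmetric multipliers $\mu(x,x')\ge0$, vanishing on inactive constraints, such that

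$$m-g=\Delta g,\qquad(\Delta F)(x):=\frac1{\nu(x)}\sum_{x'}\mu(x,x')\big(F(x)-F(x')\big).$$

The matrix $-\Delta$ generates a $\nu$-reversible Markov chain. Thus

$$T=(I+\Delta)^{-1}=\int_0^\infty e^{-s}e^{-s\Delta}\,ds$$

is stochastic, self-adjoint and positive semidefinite, and $g=Tm$.

We have $\langle F,\Delta F\rangle_\nu=\sum_{\{x,x'\}}\mu(x,x')|F(x)-F(x')|^2$. Only active constraints contribute, so

$$\langle g,m-g\rangle_\nu=\langle g,\Delta g\rangle_\nu=L^2\langle\iota,\Delta\iota\rangle_\nu .$$

Now (4) follows from $I-T=\Delta(I+\Delta)^{-1}\preceq\Delta$. ∎

**Theorem 7.** Let Standing Assumptions 1 and 2 hold. For $r\ge1$ and $0<\epsilon\le1$, put

$$\rho=32\,\epsilon^{-2}\,r(r+1)\,n^{1/(r+1)} .\tag{5}$$

(i) For every $m$ with $\Gamma(m)<\infty$, there is an $r$-stage Gaussian mechanism with budget $\rho$ such that $\sup_x\mathbb E_x|\tilde Y-m(x)|^2\le\epsilon^2\Gamma(m)$.

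(ii) If some mechanism admissible for $\Sigma_v$ has distortion $D<\infty$, then some $r$-stage Gaussian mechanism with budget $\rho$ has distortion at most $(1+\epsilon)^2D$.

(iii) The quantity $\Omega=\inf_m\max\{\sup_x|m(x)-h(x)|^2,\ \Gamma(m)\}$ satisfies

$$(1+\epsilon)^{-2}D^*(\Sigma_v/\rho)\le\Omega\le D^*(\Sigma_v).$$

For $n\ge2$ and $r=\lceil\log n\rceil$, the budget is $O(\epsilon^{-2}\log^2n)$.

*Proof. Statement (i).* A linear change of coordinates gives $\Sigma_v=I$. If $\Gamma(m)=0$, then $m$ is constant by Lemma 5. Otherwise rescale so that $\Gamma(m)=1$. Let $\mathcal C$ be the convex hull of $m(\mathcal X)$, which is compact. Set

$$\lambda=n^{1/(r+1)},\quad\beta=\frac{\epsilon^2}{32r},\quad L_t^2=4\lambda^{-t},\quad\sigma_t^2=\beta L_t^2,\quad\tau^2=\frac\beta\lambda .$$

*Step 1: a mechanism for a given prior.* Fix a finite $S\subset\mathcal X$ and a law $\nu_0$ with full support on $S$. Let $g_0=m$, which is $L_0$-Lipschitz by Lemma 5. For $t=1,\dots,r$, proceed as follows.

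1. Compute $Z_t=g_{t-1}(x_0)/\sigma_t+N_t$.
2. Update $\nu_t(x)\propto\nu_{t-1}(x)\exp\big(-\frac12|Z_t-g_{t-1}(x)/\sigma_t|^2\big)$.
3. Apply Lemma 6 with $\nu_t$ and $L_t$, obtaining $T_t$ and $g_t=T_tm$ on $S$.
4. Extend $g_t$ to an $L_t$-Lipschitz map $\mathbb R^n\to\mathcal C$.

The extension exists by the theorem of Kirszbraun (1934): a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Projecting onto $\mathcal C$ preserves that constant and the values on $S$. The pairs $(T_t,g_t)$ with the stated properties form a nonempty compact set with closed graph in $\nu_t$, for locally uniform convergence of $g_t$. They can therefore be selected measurably.

In stage $r$, also compute $Z_0=x_0/\tau+N_0$, which is not used in the update. Release

$$\tilde Y=g_r(\tau Z_0).$$

Since $L_{t-1}^2/\sigma_t^2=1/\tau^2=\lambda/\beta$, the budget is $(r+1)\lambda/\beta$, which equals (5).

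*Step 2: the error added by one stage.* Let $x_0=X\sim\nu_0$. Then $\nu_t$ is the conditional law of $X$ given $Z_1,\dots,Z_t$. Define

$$e_t=\mathbb E|m(X)-g_t(X)|^2,\qquad a_t=\mathbb E\langle g_t(X),m(X)-g_t(X)\rangle .$$

Here $e_0=0$, and $a_t\ge0$ by (4).

Fix $t\ge1$. For the analysis only, draw $X'$ from the row $T_t(X,\cdot)$, and write $\delta F=F(X')-F(X)$. Given $Z_1,\dots,Z_t$, the pair $(X,X')$ is exchangeable. For any map $F$ determined by these observations,

$$\mathbb E\big[|\delta F|^2\mid Z_1,\dots,Z_t\big]=2\langle F,(I-T_t)F\rangle_{\nu_t}\le2\langle F,F\rangle_{\nu_t}.$$

Apply this to $m$, to $\iota$ and to $\zeta=m-g_{t-1}$. Using (4), we get

$$\mathbb E|\delta m|^2=2(a_t+e_t),\qquad\mathbb E|X'-X|^2\le\frac{2a_t}{L_t^2},\qquad\mathbb E|\delta\zeta|^2\le2e_{t-1}.\tag{6}$$

Let $N_t'=Z_t-g_{t-1}(X')/\sigma_t$, so that $\delta g_{t-1}=\sigma_t(N_t-N_t')$. Interchanging $X$ and $X'$ with the observations fixed interchanges $N_t$ and $N_t'$ and reverses the sign of $\delta m$. Therefore

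$$\mathbb E\langle\delta g_{t-1},\delta m\rangle=2\sigma_t\,\mathbb E\langle N_t,\delta m\rangle .\tag{7}$$

Take expectations in the identity

$$|\delta m|^2=|\delta\zeta|^2+2\langle\delta g_{t-1},\delta m\rangle-|\delta g_{t-1}|^2$$

and drop the last term. By (6) and (7),

$$a_t+e_t\le e_{t-1}+2\sigma_t\,\mathbb E\langle N_t,\delta m\rangle .$$

The noise $N_t$ is independent of $X$. Lemma 5(ii) with $\theta=4\sigma_t/L_t^2$, together with (6), gives

$$2\sigma_t\,\mathbb E\langle N_t,\delta m\rangle\le\tfrac12a_t+4\beta(1+2a_t+2e_t).$$

Combining the last two inequalities,

$$(\tfrac12-8\beta)a_t+(1-8\beta)e_t\le e_{t-1}+4\beta .$$

Since $8\beta\le\frac14$, the first term is nonnegative, and so $(1-8\beta)(1+2e_t)\le1+2e_{t-1}$. Iterating,

$$1+2e_r\le(1-8\beta)^{-r}\le(1-\epsilon^2/4)^{-1}\le1+\epsilon^2/3 .$$

Hence $e_r\le\epsilon^2/6$.

*Step 3: the final evaluation.* The Lipschitz bound on $g_r$ gives

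$$\mathbb E|\tilde Y-g_r(X)|^2\le L_r^2\tau^2n=4\beta\le\epsilon^2/8 .$$

Thus $\mathbb E|\tilde Y-m(X)|^2\le(6^{-1/2}+8^{-1/2})^2\epsilon^2<0.6\,\epsilon^2$.

*Step 4: removing the prior.* Consider all mechanisms with the stage budgets and dimensions above and with values in $\mathcal C$. Their error vectors $(\mathbb E_x|\tilde Y-m(x)|^2)_{x\in S}$ form a bounded set. This set is convex, because $\omega$ can select among mechanisms.

By Step 3, the infimum of the $\nu_0$-average over this set is at most $0.6\epsilon^2$ for every $\nu_0$ with full support. By continuity, this holds for every $\nu_0$. The minimax theorem, applied to the closure of the set, then gives one mechanism with error at most $0.7\epsilon^2$ at every point of $S$.

Finally, take $S$ to be an $\eta$-net of $\mathcal X$. By Lemma 3 and Pinsker's inequality, states at distance at most $\eta$ produce output laws within $\sqrt\rho\,\eta/2$ in total variation. Since $m$ is 2-Lipschitz, their errors differ by at most

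$$\tfrac12\sqrt\rho\,\eta\,(\operatorname{diam}\mathcal C)^2+4\eta\operatorname{diam}\mathcal C .$$

For small $\eta$ this is below $0.3\epsilon^2$, which proves (i).

*Statement (ii).* Let $m$ be the mean of the given mechanism. Its squared bias and its variance are both at most $D$, so $\sup_x|m-h|^2\le D$ and, by Theorem 4, $\Gamma(m)\le D$. Apply (i) and the triangle inequality in $L^2$.

*Statement (iii).* The same choice of $m$ gives $\Omega\le D^*(\Sigma_v)$. For the other inequality, apply (i) to a nearly minimizing $m$ and use Lemma 3(ii). ∎

**Remark 8 (Using the design).** To protect the prescribed ellipsoid itself, apply Theorem 7 with $\rho\Sigma_v$ in place of $\Sigma_v$. The guarantees of Lemma 3 then hold for $\Sigma_v$, and the comparison is with mechanisms admissible for $\rho\Sigma_v$.

If $h$ is continuous, $\tilde Y$ can be replaced by a nearest trajectory $h(\tilde x_0)$. Since $|h(\tilde x_0)-h(x_0)|\le2|\tilde Y-h(x_0)|$, this costs at most a factor 4 in distortion. The data can then be produced by simulating the plant from $\tilde x_0$.

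## 5. Comparison and case study

### 5.1 Linear systems

Let $h(x)=\mathcal O_Kx+\text{const}$, with gramian $\mathcal W_o=\mathcal O_K^\top\mathcal O_K$, and let $\mathcal X$ have nonempty interior. Then

$$\Gamma(h)=\operatorname{tr}(\Sigma_v\mathcal W_o).$$

To see this, put $G=\mathcal O_K\Sigma_v^{1/2}$. Maximizing over all $x'\in\mathbb R^n$ in (3) gives $\operatorname{tr}[G(I+\theta^2G^\top G)^{-1}G^\top]\le\operatorname{tr}(GG^\top)$. For interior $x$ and each value of $N$, the maximizer lies in $\mathcal X$ once $\theta$ is small. Fatou's lemma then gives the reverse inequality as $\theta\to0$.

By Theorem 4, no admissible mechanism with unbiased output has distortion below $\operatorname{tr}(\Sigma_v\mathcal W_o)$. The output noise $\mathcal O_Kv$, with $v\sim\mathcal N(0,\Sigma_v)$, attains this value. It may be compared with the bound $pK\lambda_{\max}(\Sigma_v\mathcal W_o)$ of Hosseinalizadeh and Monshizadeh (2023). For linear systems, one stage is therefore exactly optimal among such mechanisms.

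### 5.2 A system that needs many stages

We now show that the exponent in (5) cannot be improved. The example is a map $h$, realized by $x(k+1)=x(k)$, $y(k)=h(x(k))$ and $K=1$. It adapts pointer chasing and round elimination from communication complexity (Nisan and Wigderson, 1993). Joseph, Mao, Neel and Roth (2019) used a pointer problem to study interaction in local privacy.

**Theorem 9.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $r\ge1$ and $\bar r=\min\{r,\lfloor\log n\rfloor\}$. For $\Sigma_v=I$, there are a ball $\mathcal X\subset\mathbb R^n$ and a Lipschitz map $h:\mathcal X\to\mathbb R^n$ such that:

(i) $D^*(I)\le1/\log n$.

(ii) Every $r$-stage Gaussian mechanism with distortion below $1/32$ has budget

$$\rho\ge c\,\bar r\,(n/\log n)^{1/(\bar r+1)} .$$

*Proof. The system.* Set

$$b=4\lceil\log n\rceil,\quad\lambda=(n/b)^{1/(\bar r+1)},\quad q=\lceil\bar r\lambda\rceil,\quad b_j=4^{j-1}b,\quad R_j=32\sqrt{b_j}.$$

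Let $J$ be the largest integer with $qb4^J\le3n$. For large $n$, we have $q\le2\bar r\lambda\le2\sqrt n\log n$. Hence

$$q\le2^{b/4},\qquad\sum_{j\le J}qb_j\le n,\qquad J\ge\tfrac18\log n,\qquad4^J\ge\frac{3\lambda^{\bar r}}{8\bar r}\ge(\lambda/4)^{\bar r}.\tag{8}$$

Take nested finite fields $\mathbb F_1\subset\dots\subset\mathbb F_J$ with $|\mathbb F_j|=2^{b_j}$. A *configuration* is a tuple $F=(F_1,\dots,F_J)$, where $F_j$ is a polynomial over $\mathbb F_j$ of degree below $q$. It determines the *addresses*

$$\alpha_0=0,\qquad\alpha_j=F_j(\alpha_{j-1}).$$

By comparison of volumes, the unit ball of $\mathbb R^d$ contains $2^d$ points at mutual distance at least $1/2$. We can therefore assign to the $2^{qb_j}$ possible polynomials $F_j$ points $\xi_j(F_j)\in\mathbb R^{qb_j}$ of norm at most $R_j$ and mutual distance at least $R_j/2$. Likewise, choose points $w_\alpha$, $\alpha\in\mathbb F_J$, in the unit ball of $\mathbb R^n$ at mutual distance at least $1/2$.

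Let $x(F)=(\xi_1(F_1),\dots,\xi_J(F_J),0)\in\mathbb R^n$, and let $\mathcal X$ be the ball of radius $2R_J$ about the origin. Define

$$\chi_F(x)=\Big(1-\frac{8|x-x(F)|}{R_1}\Big)_+,\qquad\chi=\sum_F\chi_F,\qquad h=\sum_F\chi_F\,w_{\alpha_J(F)} .$$

The functions $\chi_F$ have disjoint supports, so $\chi$ and $h$ are $8/R_1$-Lipschitz.

*Statement (i).* Write $x_{[j]}$ for the $j$-th block of $x$, and $\mathbf 1_\alpha$ for the standard basis vectors of $\mathbb R^{\mathbb F_j}$. For each address $\alpha$, the map

$$G_j(x;\alpha)=\sum_{F_j}\big(R_j/4-|x_{[j]}-\xi_j(F_j)|\big)_+\mathbf 1_{F_j(\alpha)}$$

is 1-Lipschitz in $x_{[j]}$, because its terms are nonzero on disjoint open balls.

Start from $\hat\alpha_0=0$, and let $\hat\alpha_j$ index the largest coordinate of $G_j(x;\hat\alpha_{j-1})+\sqrt2N_j$. Release $\hat\chi\,w_{\hat\alpha_J}$, where $\hat\chi=\chi(x)+8\sqrt2N_0/R_1$. By Lemma 3(i), the relative entropy between two states is at most

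$$\tfrac14\sum_j|x_{[j]}-x'_{[j]}|^2+\tfrac14|x-x'|^2\le\tfrac12|x-x'|^2 ,$$

so the mechanism is admissible.

The variance of $\hat\chi$ is $1/(8b)$, which bounds the error when $\chi(x)=0$. Suppose instead that $\chi_F(x)>0$ and $\hat\alpha_{j-1}=\alpha_{j-1}$. Then coordinate $\alpha_j$ of $G_j$ is at least $R_j/8=4\sqrt{b_j}$, and all other coordinates vanish. A union bound shows that $\hat\alpha_j\ne\alpha_j$ with probability at most $2^{b_j}e^{-2b_j}\le e^{-b_j}$. The distortion is therefore at most

$$\frac1{4b}+8\sum_je^{-b_j}\le\frac1b\le\frac1{\log n}.$$

*Statement (ii).* Let $c_0=2^{-15}$. If $\rho>c_0q$, the claim holds, so assume $\rho\le c_0q$. Draw $F$ uniformly, let $x_0=x(F)$, and fix the value of $\omega$.

Let $x^{(j)}$ be $x(F)$ with its first $j$ blocks set to zero. This point lies in $\mathcal X$ and depends only on $F_{>j}=(F_{j+1},\dots,F_J)$. Since $|x(F)-x^{(j)}|^2\le\frac43R_j^2$,

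$$\exp\big(2c_0|x(F)-x^{(j)}|^2\big)\le e^{b_j/12}\le2^{b_j/8}.\tag{9}$$

Let $\pi(t,j)$ be the supremum of $\mathbb P(\alpha_j\in\Lambda)$ over lists $\Lambda$ of at most $q$ addresses computed from $(Z_{\le t},F_{>j})$. Independent randomness does not increase this supremum. Since $\alpha_j$ is uniform and independent of $F_{>j}$, we have $\pi(0,j)\le q2^{-b}$ for $j\ge1$. We bound $\pi(r,J)$ using two operations on lists. Put $\eta_j=2^{-b_j/16}$.

*Operation A: deleting an observation.* Let $\Lambda\subset\mathbb F_j$, with $|\Lambda|\le q$, be computed from observations $(O,U)$. Suppose that the law of $U$ given $(F,O)$ is always $2^{b_j/8}$-close to a law $Q_O$ depending only on $O$. Define

$$\Lambda'(O)=\{\alpha:\ Q_O(\alpha\in\Lambda(O,U))\ge2^{-b_j/4}\}.$$

Then $|\Lambda'|\le q2^{b_j/4}\le2^{b_j/2}$. Applying (1) conditionally on $(F,O)$ gives $\mathbb P(\alpha_j\in\Lambda\setminus\Lambda')\le\eta_j$.

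*Operation B: moving back one address.* Let $j\ge2$, and let $\Lambda'\subset\mathbb F_j$, with $|\Lambda'|\le2^{b_j/2}$, be computed from $(O,F_{>j})$. Suppose that the law of $O$ given $F$ is always $2^{qb_j/8}$-close to a reference law depending only on $F_{>j}$. The set

$$\Lambda''=\{\alpha\in\mathbb F_{j-1}:F_j(\alpha)\in\Lambda'\}$$

is computed from $(O,F_{>j-1})$, and it contains $\alpha_{j-1}$ whenever $\alpha_j\in\Lambda'$.

Under the reference law, $F_j$ is independent of $\Lambda'$, and its values at any $q$ distinct points are independent and uniform. So $|\Lambda''|\ge q$ has reference probability at most

$$\big(2^{b_{j-1}}2^{-b_j/2}\big)^q=2^{-qb_j/4}.$$

By (1), applied to the joint law of $(F,O)$, its true probability is at most $\eta_j$. Discarding $\Lambda''$ in that event gives a list of at most $q$ addresses, and the success probability falls by at most $\eta_j$.

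*Removing a run of cheap stages.* If $\rho_{s+1}+\dots+\rho_t\le c_0$ and $j\ge2$, then

$$\pi(t,j)\le\pi(s,j-1)+2\eta_j .\tag{10}$$

Indeed, apply A with $O=(Z_{\le s},F_{>j})$ and $U=(Z_{s+1},\dots,Z_t)$, and then B with $O=Z_{\le s}$. In both cases the reference law runs the relevant stages at $x^{(j)}$. The required closeness follows from Lemma 3(i), (9) and $\rho\le c_0q$.

*Removing one arbitrary stage.* If $\rho_t\le c_04^\ell$ and $1\le\ell<j$, then

$$\pi(t,j)\le\pi(t-1,j-\ell)+2\sum_{i=j-\ell+1}^j\eta_i .\tag{11}$$

To prove this, split $N_t=N'+N''$ into independent parts with covariance $I/2$, and put

$$H=\phi_t(x^{(j-\ell)};\omega,Z_{<t})+N' .$$

Given $(F,Z_{<t},H)$, the vector $Z_t$ is Gaussian with covariance $I/2$. The squared distance of its mean from $H$ is at most $\frac43\rho_tR_{j-\ell}^2\le\frac43c_0R_j^2$. Its law is therefore $2^{b_j/8}$-close to $\mathcal N(H,I/2)$. Apply A with $O=(Z_{<t},H,F_{>j})$ and $U=Z_t$.

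Next apply B with $O=(Z_{<t},H)$ at the levels $i=j,j-1,\dots,j-\ell+1$. At level $i$, the reference law generates both $Z_{<t}$ and $H$ from the state $x^{(i)}$. Since $|x^{(j-\ell)}-x^{(i)}|\le|x(F)-x^{(i)}|$, Lemma 3(i) and (9) bound the closeness constant by

$$\exp\big(2\rho|x(F)-x^{(i)}|^2\big)\le2^{qb_i/8}.$$

The final list is computed from $(Z_{<t},H,F_{>j-\ell})$. But $H$ can be generated from $(Z_{<t},F_{>j-\ell})$ and independent noise. This proves (11).

*Counting levels.* Suppose that (10) and (11) remove all $r$ stages while lowering the level by at most $J-1$. Each level is used at most once, so for large $n$,

$$\pi(r,J)\le q2^{-b}+2\sum_{j\ge2}\eta_j<\tfrac12 .$$

This holds for every $\omega$. An output at distance less than $1/4$ from $h(x_0)=w_{\alpha_J}$ identifies $\alpha_J$, so the distortion is at least $\frac12\cdot\frac1{16}$. For a mechanism with distortion below $1/32$, every removal scheme must therefore require at least $J$ levels. We apply this to two schemes.

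Let $\ell_t$ be the least positive integer with $\rho_t\le c_04^{\ell_t}$. Then $4^{\ell_t}\le4(1+\rho_t/c_0)$, and hence $\ell_t\le1+\rho_t/c_0$.

First, group consecutive stages, closing a group as soon as its budget exceeds $c_0$. There are at most $\rho/c_0$ closed groups. Each consists of a cheap run, possibly empty, followed by one stage $t$, so it requires at most $2+\rho_t/c_0$ levels. Any remaining stages require one level. Thus

$$J\le1+3\rho/c_0 .$$

By (8), $\rho$ is at least an absolute constant times $\log n$. This proves the claim when $\lambda\le32$.

If $\lambda>32$, then $\bar r=r$, since $\bar r=\lfloor\log n\rfloor$ would give $\lambda\le2$. Remove the stages one at a time by (11). By (8) and the inequality of arithmetic and geometric means,

$$(\lambda/4)^r\le4^J\le\prod_t4^{\ell_t}\le\Big(4+\frac{4\rho}{c_0r}\Big)^r .$$

Hence $\rho\ge c_0r(\lambda/16-1)\ge c_0r\lambda/32$, which completes the proof. ∎

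**Remark 10 (What is sharp).** For fixed $\epsilon$ and $r\le\log n$, Theorems 7 and 9 differ by a factor $O(r(\log n)^{1/(r+1)})$. With an unrestricted number of stages, the answer to Problem 1 lies between constant multiples of $\log n$ and $\log^2n$. We do not close this gap.

**Remark 11 (Finer accounting).** Theorem 9 charges privacy to the whole transcript and adds the stage budgets. One could instead require only

$$\sum_t|\phi_t(x;\cdot)-\phi_t(x';\cdot)|^2\le\rho\|x-x'\|_v^2$$

along every transcript. Each stage then has budget at most $\rho$, so Theorem 9 still gives $\rho\ge c(n/\log n)^{1/(r+1)}$ for $r\le\log n$. Under either accounting, a polylogarithmic budget needs order $\log n/\log\log n$ stages, and by (5) that many suffice. The logarithmic lower bound for unrestricted $r$ is specific to Definition 2, since the mechanism in Theorem 9(i) meets the finer requirement with $\rho=1$.

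## 6. Conclusion

For a nonlinear system with a fixed public input and a compact convex set of initial states, adaptive Gaussian releases nearly match the mean squared distortion of every mechanism that protects a prescribed ellipsoid in relative entropy. The ellipsoid shrinks by a factor logarithmic in the state dimension, whatever the dynamics and the horizon. With a fixed number $r$ of releases, the loss in covariance has the exact exponent $1/(r+1)$ in $n$.

The design uses a net of the state set, whose size is in general exponential in $n$. Efficient designs for structured systems remain open. So do inputs that are revealed online, and the possibility of a dimension-free loss under the accounting of Remark 11.
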